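# GENERIC SUPERLINEAR CONVERGENCE OF A QUASI-NEWTON PROXIMAL POINT ALGORITHM, WITH THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a maximal monotone mapping $T$ on $\mathbb R^n$, the proximal point algorithm is known to solve $w\in T(z)$ at a linear rate for almost every $w$ in the range of $T$. We study a randomized finite-difference modification that keeps the proximal parameter fixed and uses only exact evaluations of the resolvent. It converges whenever a solution exists. For almost every $w$ in the range of $T$, with probability one, its error after $k$ evaluations is at most $k^{-(1/2-o(1))k}$. No smoothness, regularity or definability is assumed of $T$. The exponent $1/2$ cannot be improved by any method based on resolvents with bounded parameters.

The constants are polynomial with high probability when $w$ is uniform on a cube and the solutions for nearby right sides are bounded. The generic rate carries over to locally monotone mappings, for initial points close to a solution, and to splitting schemes. It also holds from any initial point in level-bounded weakly convex minimization, where the limit is a stationary point.

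**Keywords:** *proximal point algorithm, maximal monotonicity, generic superlinear convergence, quasi-Newton methods, quantitative differentiation, smoothed analysis, lower complexity bounds*

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and consider the problem

$$\text{find } \bar z \text{ such that } w\in T(\bar z). \tag{1.1}$$

In optimization, $w$ tilts the objective and shifts the constraints. The proximal point algorithm [17] repeatedly applies the resolvent of $T-w$ with a parameter $c>0$. We hold $c$ fixed and absorb it into $T$ and $w$, so that $c=1$. The mappings

$$P=(I+T)^{-1},\qquad Q=I-P \tag{1.2}$$

are firmly nonexpansive. The solutions to (1.1) are the zeros of the residual

$$F(z)=z-P(z+w)=Q(z+w)-w. \tag{1.3}$$

A proximal step takes $z$ to $z-F(z)$, and for any solution $\bar z$ it satisfies

$$\|z-F(z)-\bar z\|^2\le\|z-\bar z\|^2-\|F(z)\|^2. \tag{1.4}$$

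We measure cost by the number of *evaluations* of $F$, each of which is one proximal subproblem solved exactly.

Linear convergence follows from error bounds at the solution. Criteria of that kind were given by Rockafellar [17] and Luque [13], and were sharpened by Rockafellar [18] in the localized setting of Pennanen [15]. They concern a point that is not known in advance. Rockafellar [19] later answered this objection by showing that linear convergence is generic with respect to $w$. The relevant fact is the almost-everywhere differentiability of monotone mappings, due to Mignot [14].

Superlinear convergence in those results requires $c\to\infty$, which transfers the difficulty to the subproblems. An alternative raised in [18] is to let a variable metric approximate a Jacobian. Methods of that type were shown to be superlinear by Burke and Qian [3] and by Themelis and Patrinos [24], under differentiability and regularity hypotheses at the solution. Explicit quasi-Newton rates of the form $(K/k)^{k/2}$ are due to Rodomanov and Nesterov [21], and in a global version for equations to Jiang and Mokhtari [12]. These cover strongly convex or strongly monotone problems with a Lipschitz Hessian or Jacobian. Semismooth Newton methods [16] tolerate kinks, but need generalized Jacobians and structure such as definability [2]. A general monotone mapping has none of this, and Mignot's theorem supplies no modulus from which a rate could be read off.

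Our main result is that the rate familiar from smooth quasi-Newton theory is nevertheless attainable, up to logarithms, for *every* maximal monotone $T$ and almost every $w$.

Here is the procedure. Write $\mathbb B(z,r)$ for a closed ball and $e_1,\dots,e_n$ for the coordinate vectors, and put $L_j=\log(j+2)$. Choose $z_0$ and $\rho_1\in(0,1]$, and set $u_1=z_0$, $H=I$, $s_0=0$, $q_0=2$. Stage $j=1,2,\dots$ has four parts.

1. **Trial.** Draw $x_j$ uniformly from $\mathbb B(u_j,\rho_j)$. If $\|F(x_j)\|\le2\rho_j$, the stage *succeeds*: put $z_j=x_j$ and skip the repair. Otherwise it *fails*.

2. **Repair.** Take proximal steps from $z_{j-1}$, and let $z_j$ be the first point with $\|F(z_j)\|\le\rho_j/j$. Redraw $x_j$ uniformly from $\mathbb B(z_j,\rho_j)$. Form the matrix $B$ with columns
$$Be_l=\frac{F(x_j+he_l)-F(x_j)}{h},\qquad h=\rho_j/n.$$
Put $H=B^{-1}$, or $H=I$ if $B$ is singular.

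3. **Prediction.** Put $u_{j+1}=x_j-HF(x_j)$ if $\|HF(x_j)\|\le j\rho_j$, and $u_{j+1}=x_j$ otherwise.

4. **Radius.** With $1+m_j$ the number of evaluations made in the stage, put
$$s_j=s_{j-1}+1/L_j-m_j,\qquad q_j=\max\{2,s_j\},\qquad \rho_{j+1}=\rho_j/q_j. \tag{1.5}$$

A successful stage costs one evaluation. The balance $s_j$ makes the radii shrink faster while repairs are rare, and always $2\le q_j\le j+1$. No constant of the problem is needed. We write $z^k$ for the last point $z_j$ produced within the first $k$ evaluations.

We will show that, for almost every $w$ in the range of $T$ and with probability one, there is a finite $K$ such that

$$\|z^k-\bar z\|\le\Big(\frac{K\log^7k}{k}\Big)^{k/2}\quad\text{for all }k\ge K. \tag{1.6}$$

The number of evaluations needed for accuracy $\varepsilon$ is therefore at most

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\quad\text{as }\varepsilon\to0. \tag{1.7}$$

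Neither the dimension nor the conditioning appears in the leading term.

The reason is that a Lipschitz mapping has a finite total amount of nonlinearity around almost every point: its deviations from affinity are square-summable over the scales. Among $k$ scales, most deviations are then of order $k^{-1/2}$, and a Newton step can gain that factor. The deviations are controlled only in mean square, which is why the evaluation points are randomized.

The square-summability principle is due to Dorronsoro [6]. Hytönen and Naor [11] obtained versions with good dependence on the dimension by heat flow. Section 2 adds an entropy argument, so that the estimate holds at the solution of a random problem. The reuse of one difference matrix over many steps goes back to Shamanskii [22].

Section 3 proves (1.6) and treats localization and splitting. Section 4 bounds $K$ polynomially under a boundedness assumption. Section 5 deals with weakly convex minimization. Section 6 shows that the factor 2 in (1.7) is optimal for methods with bounded proximal parameters. Throughout, $C$ denotes an absolute constant that may change from line to line.

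## 2 Linearization across scales

In this section $Q:\mathbb R^n\to\mathbb R^n$ is any nonexpansive mapping. Put

$$\tau=1+1/n,\qquad r_i=\tau^{-i}\quad(i=0,1,\dots).$$

Balls with consecutive radii have volume ratio at most $e$. Let $\|\cdot\|_{y,i}$ be the root mean square over $\mathbb B(y,r_i)$. Let

$$\Pi_i(x)=b_i(y)+A_i(y)(x-y)$$

be the affine mapping nearest to $Q$ in that norm. Define

$$\gamma_i(y)=r_i^{-1}\big\|Q-Q(y)-A_i(y)(\cdot-y)\big\|_{y,i}+\|A_{i+1}(y)-A_i(y)\|,\qquad \Gamma(y)=\sum_{i\ge0}\gamma_i(y)^2. \tag{2.1}$$

Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$.

**Theorem 2.1** (total nonlinearity at a random point)**.** *Let $Y$ be a random vector with $\|Y\|\le R$ and with density at most $\sigma^{-n}$, where $0<\sigma\le1\le R$. Then*

$$\mathbb E\,\Gamma(Y)\le Cn^7\log(2R/\sigma). \tag{2.2}$$

**Proof.** We begin with Gaussian averages. Let $G$ be a standard Gaussian vector, and for $t>0$ put

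$$U(y,t)=\mathbb E\,Q(y+\sqrt t\,G),\qquad X=\frac{Q(y+\sqrt t\,G)-U(y,t)}{\sqrt t},\qquad A=\nabla_yU=\mathbb E[XG^{\top}].$$

Nonexpansiveness gives $\|A\|\le1$ and $\|X\|\le\|G\|+\sqrt n$. Define

$$V(y,t)=\mathbb E\|X\|^2\in[0,n],\qquad \alpha(y,t)^2=\mathbb E\|X-AG\|^2=V-\|A\|_F^2.$$

We have $tV=\mathbb E\|Q(y+\sqrt t\,G)\|^2-\|U\|^2$. The first term on the right solves the heat equation, and so does $U$. Hence $(\partial_t-\frac12\Delta)(tV)=\|A\|_F^2$, which says that

$$\big(\tfrac12\Delta-\partial_t\big)V=\alpha^2/t. \tag{2.3}$$

Differentiating the Gaussian kernel, and using $\mathbb E[\|AG\|^2G]=0$, we also obtain

$$\sqrt t\,\nabla V=\mathbb E\big[\|X\|^2G\big]=\mathbb E\big[\langle X-AG,X+AG\rangle G\big].$$

For a unit vector $u$, the $L^2$ norm of $(2\|G\|+\sqrt n)\langle G,u\rangle$ is at most $2\sqrt{n+2}+\sqrt n\le5\sqrt n$. The Cauchy–Schwarz inequality therefore yields

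$$\|\nabla V\|\le5\sqrt n\,\alpha/\sqrt t. \tag{2.4}$$

Let $a=1/(4n^2)$, and let $p_t$ be the density of $Y_t=Y+\sqrt{at}\,G'$, with $G'$ an independent standard Gaussian. Then $\partial_tp_t=\frac a2\Delta p_t$. Since $Y$ is bounded, $p_t$ and its derivatives have Gaussian decay, which justifies integration by parts. From (2.3),

$$\frac d{dt}\int Vp_t=-\frac1t\int\alpha^2p_t-\frac{1+a}2\int\langle\nabla V,\nabla p_t\rangle. \tag{2.5}$$

For $0<\epsilon<2$ put

$$\mathcal J=\int_\epsilon^2\mathbb E\,\alpha(Y_t,t)^2\,\frac{dt}t,\qquad \mathcal I=\int_\epsilon^2\!\int\frac{\|\nabla p_t\|^2}{p_t}\,dy\,dt.$$

Integrating (2.5) and applying (2.4) gives $\mathcal J\le n+5\sqrt{n\mathcal J\mathcal I}$. Since $\mathcal J$ is finite, $\mathcal J\le2n+25n\mathcal I$.

By de Bruijn's identity [5], the entropy $h(t)=-\int p_t\log p_t$ has derivative $\frac a2\int\|\nabla p_t\|^2/p_t$. The density bound gives $h(\epsilon)\ge n\log\sigma$. Gaussians maximize entropy for a given second moment, so $h(2)\le\frac n2\log(2\pi e(R^2+1))$. Thus $\mathcal I\le Cn^3\log(2R/\sigma)$, and letting $\epsilon\to0$ we get

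$$\int_0^2\mathbb E\,\alpha(Y_t,t)^2\,\frac{dt}t\le Cn^4\log(2R/\sigma). \tag{2.6}$$

Next we pass to balls. Put $\beta_i(y)=r_i^{-1}\|Q-\Pi_i\|_{y,i}$. Suppose that

$$\|y'-y\|\le r_i/n,\qquad r_i^2/n\le t\le\tau r_i^2/n. \tag{2.7}$$

On $\mathbb B(y,r_i)$, the density of $y'+\sqrt t\,G$ is at least $e^{-2}(2\pi e\,r_i^2/n)^{-n/2}$. By Stirling's formula this is at least $1/(C\sqrt n)$ times the uniform density. The affine mapping $U(y',t)+A(y',t)(\cdot-y')$ competes with $\Pi_i$, so

$$r_i^2\beta_i(y)^2\le C\sqrt n\,t\,\alpha(y',t)^2,\qquad\text{hence}\qquad\beta_i(y)^2\le C\alpha(y',t)^2.$$

For $t$ as in (2.7), we have $\|Y_t-Y\|\le r_i/n$ whenever $\|G'\|^2\le2n$. That event is independent of $Y$ and has probability at least $1/2$. Consequently $\mathbb E\beta_i(Y)^2\le C\,\mathbb E\alpha(Y_t,t)^2$. The $t$-intervals in (2.7) are disjoint, lie in $(0,2]$, and have logarithmic length at least $1/(2n)$. Therefore (2.6) implies

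$$\mathbb E\sum_i\beta_i(Y)^2\le Cn^5\log(2R/\sigma). \tag{2.8}$$

Finally, $\Pi_{i+1}-\Pi_i$ is the least-squares affine fit to $Q-\Pi_i$ on $\mathbb B(y,r_{i+1})$. It follows that

$$\|b_{i+1}-b_i\|^2+\frac{r_{i+1}^2}{n+2}\|A_{i+1}-A_i\|_F^2=\|\Pi_{i+1}-\Pi_i\|_{y,i+1}^2\le e\,r_i^2\beta_i^2.$$

Thus $\|A_{i+1}-A_i\|\le C\sqrt n\,\beta_i$. Since $b_i\to Q(y)$, we also have

$$r_i^{-1}\|b_i-Q(y)\|\le\sqrt e\sum_{l\ge0}\tau^{-l}\beta_{i+l}.$$

The weights $\tau^{-l}$ sum to $n+1$, so Minkowski's inequality gives $\Gamma\le Cn^2\sum_i\beta_i^2$. With (2.8), this proves (2.2). □

The logarithm in (2.2) will matter in Section 4. Bounding the law of $Y$ by a multiple of Lebesgue measure would instead lose a factor exponential in $n$.

Call $y$ a *regular point* of $Q$ if $\Gamma(y)<\infty$ and $Q$ is differentiable at $y$ with an invertible derivative. Call $w$ *generic for $Q$* if every point of $Q^{-1}(w)$ is regular.

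**Theorem 2.2** (generic right sides)**.** *Almost every $w\in\mathbb R^n$ is generic for $Q$. At a regular point $y$ one has $A_i(y)\to\nabla Q(y)$, and there is a $\kappa$ such that $\|y'-y\|\le\kappa\|Q(y')-Q(y)\|$ for all $y'$ near $y$.*

**Proof.** Theorem 2.1, applied to uniform distributions on unit cubes, shows that $\Gamma<\infty$ almost everywhere. By Rademacher's theorem, $Q$ is differentiable almost everywhere. A Lipschitz mapping of $\mathbb R^n$ into itself takes null sets to null sets. By the area formula, it also takes the set where its derivative is singular to a null set [9]. This proves the first assertion. The others follow from the expansion $Q(y')=Q(y)+\nabla Q(y)(y'-y)+o(\|y'-y\|)$. □

## 3 Central results

The test in the prediction step makes all moves other than proximal steps summable. Put

$$\varepsilon_j=(2j+1)2^{1-j}\rho_1,\qquad\text{so that}\qquad\sum_j\varepsilon_j=10\rho_1. \tag{3.1}$$

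The distance from the trial point of stage $j$ to $z_{j-1}$ is at most $\rho_1$ when $j=1$, and at most $\rho_j+j\rho_{j-1}$ otherwise. In both cases it is at most $\varepsilon_j$. The points used to form $B$ lie within $2\rho_j\le\varepsilon_j$ of $z_j$. By construction,

$$\|F(z_j)\|\le2\rho_j\quad\text{for }j\ge1. \tag{3.2}$$

**Theorem 3.1** (global convergence)**.** *Let $T$ be maximal monotone, and let $z^*$ solve (1.1). Then every stage terminates, all evaluations take place in $\mathbb B(z^*,\|z_0-z^*\|+10\rho_1)$, and $z_j$ converges to a solution, whatever the outcome of the draws.*

**Proof.** By (1.4), the residuals along a run of proximal steps are square-summable, so each repair ends. Those steps do not increase the distance to any solution. A successful stage increases it by at most $\varepsilon_j$. This gives the asserted ball, and shows that $\|z_j-z\|$ converges for every solution $z$. A cluster point of $\{z_j\}$ is a solution by (3.2), and must therefore be the limit. □

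The analysis of the rate does not use monotonicity. Let $Q$ be nonexpansive, let $F(z)=Q(z+w)-w$, and suppose every stage terminates. Fix a zero $\bar z$ of $F$, and write $A_i,\gamma_i,\Gamma$ for the quantities in (2.1) at $y=\bar z+w$.

For $j\ge3$, let $i(j)$ be the largest index with $r_{i(j)}\ge(1+2/n)\rho_j$. From $2\le q_j\le j+1$ we get

$$r_{i(j)}\le6\rho_j,\qquad(r_{i(j)}/\rho_j)^n\le e^3,\qquad1\le i(j+1)-i(j)\le3nL_j. \tag{3.3}$$

Put $E_j(x)=F(x)-A_{i(j)}(x-\bar z)$. Call a draw in stage $j$ *centered* if the center of its ball lies within $\rho_j/n$ of $\bar z$. Define $\eta_j\ge0$ by

$$\eta_j^2=\rho_j^{-2}\sum_x\|E_j(x)\|^2.$$

The sum includes the trial point if the trial draw is centered. It includes the $n+1$ points used to form $B$ if there is a redraw and it is centered.

Conditionally on what precedes its draw, each of these points is uniform on a ball of radius $\rho_j$ inside $\mathbb B(\bar z,r_{i(j)})$. By (2.1) and (3.3), its conditional expected contribution to $\eta_j^2$ is at most $36e^3\gamma_{i(j)}^2$. The indices $i(j)$ are distinct, so

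$$\mathbb E\sum_{j\ge3}\eta_j^2\le Cn\,\Gamma. \tag{3.4}$$

The rest of the argument is deterministic.

**Theorem 3.2** (rate estimate)**.** *In the setting just described, suppose a run of the algorithm satisfies the following for some $\Lambda\ge\max\{n,2\}$:*

*(a) $\Gamma\le\Lambda$ and $\sum_{j\ge3}\eta_j^2\le\Lambda$;*

*(b) $A_i$ is invertible with $\|A_i^{-1}\|\le\Lambda$, except for at most $\Lambda$ indices $i$;*

*(c) $\|z_j-\bar z\|\le\Lambda\|F(z_j)\|$ for all $j\ge\Lambda$;*

*(d) $m_j\le\Lambda L_j$ for all $j$.*

*Then (1.6) holds with $K=C\Lambda^{15}$.*

**Proof.** We first show that each failure uses up a definite amount of nonlinearity. Let $a<b$ be consecutive failed stages with $a\ge4\Lambda^2$, and suppose $i(a)$ is not exceptional in (b). We claim that

$$\Theta:=\sum_{j=a}^{b-1}\eta_j+\sum_{i=i(a)}^{i(b)-1}\gamma_i\ \ge\ \frac1{10\Lambda^4q_{b-1}}. \tag{3.5}$$

We may assume $\Theta\le1/(4\Lambda^3)$, since otherwise the claim is clear.

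By (c), $\|z_a-\bar z\|\le\Lambda\rho_a/a\le\rho_a/n$, so the redraw in stage $a$ is centered. The matrix formed there satisfies

$$(B-A_{i(a)})e_l=\frac{E_a(x_a+he_l)-E_a(x_a)}h,$$

and hence $\|B-A_{i(a)}\|\le2n^{3/2}\eta_a\le1/(2\Lambda)$. It follows that $B$ is invertible, and

$$\|H\|\le2\Lambda,\qquad\|B-A_{i(j)}\|\le2\Lambda^2\Theta\quad\text{for }a\le j<b.$$

A centered trial always succeeds, because then $\|F(x_j)\|\le\|x_j-\bar z\|\le2\rho_j$. So there is a first $j\in[a,b-1]$ such that the trial in stage $j+1$ is not centered. For this $j$, the final point $x_j$ comes from a centered draw. Therefore $\|x_j-\bar z\|\le2\rho_j$ and $\|E_j(x_j)\|\le\Theta\rho_j$. Moreover $\|HF(x_j)\|\le4\Lambda\rho_j\le j\rho_j$, so the prediction step is taken, and

$$u_{j+1}-\bar z=H\big[(B-A_{i(j)})(x_j-\bar z)-E_j(x_j)\big].$$

Since the next trial is not centered,

$$\frac{\rho_j}{nq_j}<\|u_{j+1}-\bar z\|\le10\Lambda^3\Theta\rho_j.$$

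The balance increases between failures, so $q_j\le q_{b-1}$. This proves (3.5).

Now fix $N$ and write $L=L_N$. For different pairs $(a,b)$ with $b\le N$, the sums in (3.5) involve disjoint sets of terms. By (3.3), at most $3nLN$ of the $\gamma_i$ occur. By (a) and the Cauchy–Schwarz inequality, the total of these sums is at most $3\Lambda\sqrt{NL}$. Allowing for the early failures and the exceptions in (b), we obtain for every $q\ge2$ that

$$\#\{b\le N:\text{ stage }b\text{ fails and }q_{b-1}\le q\}\le4\Lambda^2+1+\Lambda+30\Lambda^5q\sqrt{NL}\le40\Lambda^5q\sqrt{NL}. \tag{3.6}$$

Next we examine the rule (1.5). Put

$$q^*=\frac{\sqrt N}{100\Lambda^6L^{7/2}},$$

and suppose $N\ge C\Lambda^{15}$, with $C$ large enough that $q^*\ge\Lambda L$. Let $M$ be the sum of $m_j$ over those $j\le N$ with $s_{j-1}\le2q^*$. By (d) and (3.6),

$$M\le80\Lambda^6q^*\sqrt N\,L^{3/2}=0.8\,N/L^2.$$

Let $t_j=\min\{s_j,q^*\}$, and let $D$ be the number of indices $j\in[1,N]$ with $s_j\le q^*$. If $s_{j-1}>2q^*$, then $s_j>q^*$ by (d), and $t_j=t_{j-1}$. In every other stage $t_j\ge t_{j-1}-m_j$, and this improves to $t_j\ge t_{j-1}+1/L-m_j$ when $s_j\le q^*$. Summation gives $t_N\ge D/L-M$. Therefore

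$$D\le L(q^*+M)\le N/L,\qquad s_N\ge-M. \tag{3.7}$$

The number of evaluations in the first $N$ stages is thus

$$N+\sum_{j\le N}m_j=N+\sum_{j\le N}\frac1{L_j}-s_N\le N+\frac{4N}L. \tag{3.8}$$

Here we used $\sum_{j\le N}1/L_j\le\sqrt N+2N/L$ and $L\le\sqrt N$. On the other hand, (1.5) gives $\rho_N\le(q^*)^{-(N-1-D)}$.

Given $k\ge C\Lambda^{15}$, with a larger $C$, take $N=\lfloor k-8k/L_k\rfloor$. Then $N\ge k/2$ and $L\ge L_k/2$. By (3.8), at least $N$ stages are complete after $k$ evaluations. By (3.7), $N-1-D\ge k-12k/L_k$. Since $\log q^*\le L_k/2$, conditions (c) and (3.2) yield

$$\|z^k-\bar z\|\le2\Lambda\rho_N\le2\Lambda e^{6k}(q^*)^{-k}\le\Big(\frac{C\Lambda^{12}\log^7k}k\Big)^{k/2}.\qquad\square$$

**Theorem 3.3** (generic superlinear convergence)**.** *Let $T$ be any maximal monotone mapping on $\mathbb R^n$. For almost every $w$ in its range, namely for each such $w$ that is generic for $Q$, problem (1.1) has a unique solution $\bar z$. For any $z_0$ and $\rho_1\in(0,1]$, with probability one, (1.6) holds for some finite $K$.*

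**Proof.** By Theorem 2.2 the solutions are isolated. They form a convex set, so there is only one. The local estimate in that theorem, together with compactness, gives a $\kappa\ge1$ such that

$$\|z-\bar z\|\le\kappa\|F(z)\|\quad\text{on }\ \mathbb B(\bar z,\|z_0-\bar z\|+10\rho_1). \tag{3.9}$$

All evaluations lie in this ball by Theorem 3.1.

By (1.4) and (3.9), each proximal step multiplies the distance to $\bar z$ by at most $(1-\kappa^{-2})^{1/2}$. A repair in stage $j\ge2$ starts at distance at most $2\kappa\rho_{j-1}\le2\kappa j\rho_j$. It has ended by the time the distance is $\rho_j/j$. Including the first stage, we get

$$m_j\le C\Big(n+\kappa^2\log(2\kappa j)+\kappa^2\log\big(2+\|z_0-\bar z\|/\rho_1\big)\Big). \tag{3.10}$$

Thus (c) and (d) of Theorem 3.2 hold for large $\Lambda$. So does (b), because $A_i$ converges to an invertible matrix. Finally $\Gamma<\infty$, and (3.4) gives (a) for large $\Lambda$ with probability one. □

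Localization requires no further estimates. Suppose $T$ is maximal monotone only relative to an open convex set $\mathcal Z\times\mathcal W$. There is then a maximal monotone $\overline T$ whose graph agrees with that of $T$ in $\mathcal Z\times\mathcal W$; see [18, (1.10)].

**Corollary 3.4** (local monotonicity)**.** *In this situation, the following holds for almost every $w\in\mathcal W$. Suppose that $w\in T(z^*)$, that $\rho\ge\|z_0-z^*\|+10\rho_1$, and that*

$$\mathbb B(z^*,2\rho)\times\mathbb B(w,\rho)\subset\mathcal Z\times\mathcal W.$$

*Evaluate $F(x)$ as $x-z$, where $z$ solves $w\in T(z)+z-x$ subject to $\|z-x\|\le\rho$. Then the algorithm is well defined, and with probability one (1.6) holds with $\bar z=z^*$ for some finite $K$.*

**Proof.** Let $x\in\mathbb B(z^*,\rho)$. Every $z$ with $\|z-x\|\le\rho$ has $(z,w+x-z)\in\mathcal Z\times\mathcal W$, so the restricted subproblems for $T$ and $\overline T$ coincide. The unique unrestricted solution for $\overline T$ is admissible, because its distance from $x$ is at most $\|x-z^*\|$. By Theorem 3.1 the run is the same as the one for $\overline T$, to which Theorem 3.3 applies. □

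Every firmly nonexpansive mapping on $\mathbb R^n$ arises as $Q$ in (1.2) for some maximal monotone $T$ [8]. Theorem 3.3 therefore covers splitting schemes, provided their natural perturbations can be put in the form (1.3). Let $T_1,T_2$ be maximal monotone, with resolvents $P_1,P_2$.

**Corollary 3.5** (splitting)**.** *In each of the following cases, run the algorithm on the indicated $F$. With probability one, $x(z^k)$ converges to a solution with the error bound in (1.6), for some finite $K$.*

*(a) Douglas–Rachford splitting, for almost every $(v,b)$ such that $v\in T_1(x)+T_2(x-b)$ is solvable:*

$$x(z)=P_1(z+v),\qquad F(z)=x(z)-b-P_2\big(2x(z)-z-b\big).$$

*(b) Forward–backward splitting, with $g$ convex and $\nabla g$ nonexpansive, for almost every $v$ such that $v\in T_1(x)+\nabla g(x)$ is solvable:*

$$x(z)=P_1(z),\qquad F(z)=\tfrac12\big[z-x(z)+\nabla g(x(z))-v\big].$$

**Proof.** In both cases $x(\cdot)$ is nonexpansive and maps the zeros of $F$ onto the solutions.

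For (a), the mapping $Q_u(y)=P_1(y+u)-P_2(2P_1(y+u)-y)$ is firmly nonexpansive [8], and $F(z)=Q_{v-b}(z+b)-b$. For each $u$, almost every $b$ is generic for $Q_u$. The exceptional pairs $(u,b)$ form a continuous image of a Borel set, hence a Lebesgue measurable set. That set is null by Fubini's theorem, and it remains null in the coordinates $(v,b)=(u+b,b)$.

For (b), the mapping $Q=\frac12[I-(I-\nabla g)P_1]$ is firmly nonexpansive, and $F=Q-v/2$. This is (1.3) after a translation of the variable. □

## 4 Polynomial bounds under random perturbation

A generic rate could conceal constants that are exponential in the dimension. We now exclude this in the sense of smoothed analysis [23]. For other uses of that framework in continuous optimization, see [1], [4].

**Theorem 4.1** (polynomial onset of the rate)**.** *Let $T$ be maximal monotone, and let $R\ge1$ be such that*

$$\emptyset\ne T^{-1}(w')\subset\mathbb B(0,R)\quad\text{whenever }\|w'\|\le2.$$

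*Let $w$ be uniform on a coordinate cube $\mathcal C\subset\mathbb B(0,1)$ of side $\sigma\le1$. Take $\|z_0\|\le R$ and $\rho_1=1$. Then for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $w$ and the draws, (1.6) holds with*

$$K=\Big(\frac{2nR}{\sigma\delta}\Big)^{C}.$$

**Proof.** We verify the hypotheses of Theorem 3.2 with a polynomial $\Lambda$, starting with the error bound.

Let $t=C_0n^3R/(\sigma\delta)$, with $C_0$ a large absolute constant. Add to $T$ the normal cone mapping of $\mathbb B(0,2R)$, and let $S$ be the inverse of the sum. It is maximal monotone [20, 12.44]. The mappings

$$J=(I+S/t)^{-1},\qquad\Phi=I-J$$

are firmly nonexpansive, and $\|\Phi\|\le\epsilon:=2R/t$ everywhere. If $w'\in T(z')$ and $\|w'\|\le2$, the point $u'=w'+z'/t$ has $J(u')=w'$ and $\Phi(u')=z'/t$.

Put $\theta=(16n)^{-2}$. Call $u$ *good* if

$$\frac{\Phi_l(u+se_l)-\Phi_l(u)}s\le\theta\quad\text{for all }s\ne0\text{ and all }l.$$

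On a line parallel to $e_l$, the component $\Phi_l$ is nondecreasing with total increase at most $2\epsilon$. By the one-dimensional maximal inequality, the condition for $l$ fails on a subset of that line of length at most $C\epsilon/\theta$.

All points of $J^{-1}(\mathcal C)$ lie in a cube of side $\sigma+2\epsilon\le\tau\sigma$. The points of that cube that are not good have volume at most $Cn\sigma^{n-1}\epsilon/\theta$, and $J$ does not increase volume. Hence, with probability at least $1-\delta/4$, the point $u=w+\bar z/t$ is good, where $\bar z$ is the almost surely unique solution.

At a good $u$, firm nonexpansiveness gives $\|\Phi(u+se_l)-\Phi(u)\|\le\sqrt\theta\,|s|$. Given $d\ne0$, put $v=\Phi(u+d)-\Phi(u)$ and $s=2\sqrt n\,\|d\|$. Choose $p=\pm se_l$ with $\langle v,p\rangle\ge2\|d\|\|v\|$. By monotonicity,

$$\|d\|\|v\|\le\langle v,p-d\rangle\le\langle\Phi(u+p)-\Phi(u),p-d\rangle\le2\sqrt\theta\,s^2=\tfrac12\|d\|^2.$$

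So $\|v\|\le\|d\|/2\le\|d-v\|=\|J(u+d)-J(u)\|$. In terms of $T$, this reads

$$\|z'-\bar z\|\le t\|w'-w\|\quad\text{when }w'\in T(z'),\ \|w'\|\le2. \tag{4.1}$$

If $\|F(z)\|\le1$, we may take $z'=z-F(z)$ and $w'=w+F(z)$ to get $\|z-\bar z\|\le(1+t)\|F(z)\|$. The ball in (3.9) has radius at most $2R+10\le t$. Hence (3.9) holds with $\kappa=1+t$, and so does (3.10). This settles (c) and (d).

Now let $Y(w)=w+\bar z$, so that $Q(Y(w))=w$ and $\|Y\|\le R+1$. For a Borel set $E$,

$$\Pr(Y\in E)\le\sigma^{-n}\operatorname{vol}Q(E)\le\sigma^{-n}\operatorname{vol}E.$$

Theorem 2.1 gives $\mathbb E\Gamma(Y)\le Cn^7\log(2R/\sigma)$. By (3.4) and Markov's inequality, (a) holds with a polynomial $\Lambda$ outside an event of probability $\delta/2$.

It remains to prove (b). A mean-square fit can miss a narrow set on which $Q$ varies, so we compare it with the solutions of neighboring problems. Assume (4.1). For a given $i$ put

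$$h_i=\frac{r_i}{2n\kappa},\qquad y=Y(w),\qquad y_l=Y(w+h_ie_l).$$

These points are defined almost surely. By (4.1), $\|y_l-y\|\le\kappa h_i\le r_i-r_{i+1}$, so $\mathbb B(y_l,r_{i+1})\subset\mathbb B(y,r_i)$. The average of $Q$ over the smaller ball is within $r_i\gamma_{i+1}(y_l)$ of $w+h_ie_l$. It is also within $\sqrt e\,r_i\gamma_i(y)$ of $w+A_i(y)(y_l-y)$. Therefore

$$\Big\|e_l-A_i(y)\frac{y_l-y}{h_i}\Big\|\le2n\kappa\big(\gamma_{i+1}(y_l)+2\gamma_i(y)\big). \tag{4.2}$$

Let $W$ be the matrix with columns $(y_l-y)/h_i$, so that $\|W\|\le\kappa\sqrt n$. If the $n+1$ numbers $\gamma_i(y)$ and $\gamma_{i+1}(y_l)$ are all at most $\gamma^*=1/(12n^{3/2}\kappa)$, then $\|I-A_i(y)W\|\le1/2$. In that case $\|A_i(y)^{-1}\|\le2\kappa\sqrt n$.

Count $i$ as exceptional if some $w+h_ie_l$ lies outside $\mathcal C$, or if one of those numbers exceeds $\gamma^*$. Translation invariance of volume gives

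$$\mathbb E\big[\gamma_{i+1}(y_l)^2\,\mathbf 1_{\{w+h_ie_l\in\mathcal C\}}\big]\le\mathbb E\,\gamma_{i+1}(Y)^2.$$

The expected number of exceptional indices is thus at most

$$\sum_i\frac{nh_i}\sigma+\frac{(n+1)\,\mathbb E\Gamma(Y)}{(\gamma^*)^2}.$$

The first term is at most 1, and the second is polynomial. Markov's inequality gives (b) outside a further event of probability $\delta/4$. Theorem 3.2 completes the proof. □

Under the hypotheses of Theorem 4.1, and on the event it provides, every accuracy $\varepsilon\le e^{-e}$ is reached within

$$\Big(\frac{2nR}{\sigma\delta}\Big)^{C}+\frac{3\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

evaluations. Indeed, (1.6) bounds the error by $k^{-2k/5}$ once $k\ge CK^{10}$. The dimension and the conditioning thus enter only through an additive term. The degree of that term, as obtained here, is large, and we make no claim about practical performance.

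## 5 Extension to nonconvex minimization

Corollary 3.4 needs a good initial point, and finding one was left as a challenge in [18]. For weakly convex minimization with a generic tilt, the same algorithm converges from anywhere, provided that a stationary point is accepted as the limit.

Let $f$ be proper and lower semicontinuous, with $f+\frac\lambda2\|\cdot\|^2$ convex for some $\lambda>0$. Take a proximal parameter $c\le1/(2\lambda)$ and absorb it into $f$. Then

$$f+\tfrac14\|\cdot\|^2\ \text{ is convex.} \tag{5.1}$$

For $T=\partial f$, the resolvent $P$ is single-valued and everywhere defined, with

$$\langle P(y)-P(y'),y-y'\rangle\ge\tfrac12\|P(y)-P(y')\|^2.$$

This inequality says exactly that $Q=I-P$ is nonexpansive.

**Theorem 5.1** (generic superlinear convergence under weak convexity)**.** *Assume (5.1). For almost every $w$ such that $f-\langle w,\cdot\rangle$ has bounded level sets, the algorithm converges from any $z_0$ to a point $\bar z$ with $w\in\partial f(\bar z)$. With probability one, (1.6) holds for some finite $K$.*

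**Proof.** Let $w$ be generic for $Q$, so that the zeros of $F$ are isolated. The Moreau envelope

$$\varphi(z)=\min_x\big\{f(x)-\langle w,x\rangle+\tfrac12\|x-z\|^2\big\}$$

is bounded below and has bounded level sets. Its gradient is $F$, which is nonexpansive. Hence

$$\varphi(z-F(z))\le\varphi(z)-\tfrac12\|F(z)\|^2, \tag{5.2}$$

and every repair ends. By (3.1) and (3.2), a successful stage increases $\varphi$ by at most $2\varepsilon_j^2$.

List the points $z_j$ and the intermediate proximal iterates in their order of occurrence. Along this sequence $\varphi$ is bounded above, and the squared lengths of the proximal steps are summable. The sequence is therefore bounded, its successive differences tend to 0, and its residuals tend to 0. Its cluster set is connected and consists of zeros of $F$. So it converges to one such zero $\bar z$.

By Theorem 2.2, there is a $\kappa\ge1$ such that, near $\bar z$,

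$$\|z-\bar z\|\le\kappa\|F(z)\|,\qquad|\varphi(z)-\varphi(\bar z)|\le\tfrac12\kappa^2\|F(z)\|^2.$$

Consider a late repair that takes at least one step. Put $\theta=\rho_j/j$ and $\psi=\varphi-\varphi(\bar z)+\frac12\kappa^2\theta^2$. At the final point $\psi\ge0$. At all earlier points $\|F\|>\theta$, so by (5.2)

$$\tfrac12\theta^2\le\psi\le\kappa^2\|F\|^2.$$

Each step therefore multiplies $\psi$ by at most $1-1/(2\kappa^2)$. Initially $\psi\le4\kappa^2\rho_{j-1}^2\le4\kappa^2j^4\theta^2$. Hence $m_j=O(\log j)$.

Conditions (b), (c) and (d) of Theorem 3.2 now hold for large $\Lambda$. The limit may depend on the draws, but $F$ has only countably many zeros. With probability one, the sum in (3.4) is finite for all of them at once. This gives (a), and Theorem 3.2 applies. □

The limit here need not be a local minimizer, and no polynomial bound on $K$ is asserted.

## 6 Optimality of the exponent

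Fix $\bar c<\infty$. A *query* is a pair $(x,c)\in\mathbb R^n\times[0,\bar c]$. Its answer is the pair $(z,v)\in\operatorname{gph}T$ with

$$z+c(v-w)=x.$$

For $c>0$ this is a proximal step. For $c=0$ it is an evaluation of $T$, which will be single-valued below.

A *method* chooses each query, and an estimate $z^k$ after $k$ queries, as Borel functions of $w$, the previous answers and its own random choices. There is no limit on its other computations. The algorithm of Section 1 is a method with $\bar c=1$.

The construction below is in the spirit of the random distribution functions of Dubins and Freedman [7]. Such functions were used in the average-case study of zero finding by Graf, Novak and Papageorgiou [10].

**Theorem 6.1** (lower bound)**.** *For every $n\ge1$, every $\bar c<\infty$ and every method, there is a function $f$ on $\mathbb R^n$, strongly convex with modulus $1/2$ and with a nonexpansive gradient, that has the following property. For $T=\nabla f$ and almost every $w$, with probability one,*

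$$\|z^k-\bar z\|\ge\Big(\frac1{k\log^{11}k}\Big)^{k/2}\quad\text{for all large }k. \tag{6.1}$$

**Proof.** We construct $f$ at random. For $j\ge1$ put

$$\lambda_j=\frac1{2\sqrt j\,L_j},\qquad D_j=2\big\lceil\sqrt j\,L_j^5\big\rceil,\qquad\ell_1=1,\qquad\ell_{j+1}=\ell_j/D_j.$$

The *cells of level $j$* are the intervals $[m\ell_j,(m+1)\ell_j)$, with $m$ an integer. Attach to each cell $I$ an independent variable $\xi_I$, uniform on $[-1,1]$.

Define functions $d_j:\mathbb R\to(0,1)$, constant on the cells of level $j$, by $d_1=1/2$ and

$$d_{j+1}=d_j\pm\lambda_j\xi_I\,d_j(1-d_j)\quad\text{on each cell }I\text{ of level }j.$$

The plus sign applies on the left half of $I$ and the minus sign on the right half. Let $S_j(v)=\int_0^v(1+d_j)$. All later functions $S_{j'}$ agree with $S_j$ at the endpoints of the cells of level $j$. Hence $S_j$ converges uniformly to a function $S$ whose difference quotients lie in $[1,2]$. The mapping

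$$T(z)=(S^{-1}(z_1),z_2,\dots,z_n)$$

is the gradient of a function of the required kind. The solution has first coordinate $S(w_1)$.

Fix $w_2,\dots,w_n$, and let $w_1$ be uniform on a cell of level 1. By Fubini's theorem, it suffices to prove (6.1) with probability one over $w_1$, the variables $\xi_I$ and the choices of the method.

Let $I_j$ be the cell of level $j$ containing $w_1$, and let $a_j$ be its left endpoint. The digits $g_j=(a_{j+1}-a_j)/\ell_{j+1}$ are independent and uniform on $\{0,\dots,D_j-1\}$. Put

$$\nu_j=\min\{g_j,D_j-g_j\},\qquad\theta_j=d_j(w_1)\big(1-d_j(w_1)\big).$$

Then

$$S(a_{j+1})=S_j(a_{j+1})+\xi_{I_j}\lambda_j\theta_j\nu_j\ell_{j+1}. \tag{6.2}$$

Given $w_1$, both $d_j(w_1)$ and $1-d_j(w_1)$ evolve by factors $1+\zeta_j$, where the $\zeta_j$ are martingale differences with $|\zeta_j|\le\lambda_j\le1/2$. Since $\sum\lambda_j^2<\infty$, both products have positive limits almost surely. In particular, $\theta_j\ge1/L_j$ for all large $j$.

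Let $\mathcal G_j$ be the $\sigma$-field generated by $w$, the random choices of the method, and the $\xi_I$ for cells $I$ not contained in $I_j$. It determines $S_j$ on $I_j$, the number $\theta_j$, and the restriction of $S$ to the complement of $I_j$. The variable $\xi_{I_j}$ is independent of $\mathcal G_j$.

Put $M=\bar c+3$. For a real $\mathcal G_j$-measurable variable $x$, consider the event

$$E_j(x)=\big\{\theta_j\ge1/L_j,\ \ |x-S(a_{j+1})|\le M\ell_{j+1}\big\}\in\mathcal G_{j+1}.$$

By (6.2),

$$\Pr\big(E_j(x)\mid\mathcal G_j\big)\le p_j:=\min\Big\{1,\frac{ML_j}{\lambda_j\nu_j}\Big\}, \tag{6.3}$$

with $p_j=1$ when $\nu_j=0$. The $p_j$ are independent. Since $ML_j/(\lambda_jD_j)$ is of order $L_j^{-3}$, averaging over $g_j$ gives

$$\mathbb Ep_j=O(L_j^{-3}\log L_j)=O(L_j^{-5/2}). \tag{6.4}$$

Say that a query *enters* $I_j$ if its answer has $v_1\in I_j$. For a $\mathcal G_j$-measurable query, $\mathcal G_j$ determines whether it enters $I_j$, and determines its answer if it does not. By induction on the queries, the first one that enters $I_j$ is $\mathcal G_j$-measurable. Let $x^{(j)}$ be the first coordinate of its point $x$, or 0 if there is no such query. If that same query also enters $I_{j+1}$, then

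$$|x^{(j)}-S(a_{j+1})|\le(2+\bar c)\ell_{j+1}.$$

So, apart from finitely many $j$, one query can be the first to enter both $I_j$ and $I_{j+1}$ only if $E_j(x^{(j)})$ occurs.

By (6.3) and (6.4), the series $\sum_j(L_j/j)\mathbf 1_{E_j(x^{(j)})}$ has finite expectation. By Kronecker's lemma, almost surely only $o(N/L_N)$ of these events occur with $j\le N$. Entering $I_N$ therefore takes at least $N-o(N/L_N)$ queries. Put

$$N=k+\lceil k/L_k\rceil,\qquad N'=N+\lceil2\log k\rceil.$$

Almost surely, for all large $k$, none of the first $k$ queries enters $I_N$.

Let $\tilde z^k$ be the first coordinate of $z^k$ if none of them enters $I_N$, and 0 otherwise. This variable is $\mathcal G_N$-measurable. If $k$ is large and $|\tilde z^k-S(w_1)|\le\ell_{N'}$, then $E_j(\tilde z^k)$ occurs for every $j$ with $N\le j<N'$. By repeated conditioning in (6.3), and by the independence of the $p_j$, the probability that all these events occur is at most

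$$\prod_{j=N}^{N'-1}\mathbb Ep_j\le k^{-2}\quad\text{for large }k.$$

The Borel–Cantelli lemma now shows that, almost surely, $\|z^k-\bar z\|>\ell_{N'}$ for all large $k$.

Finally, $N'=k+O(k/\log k)$ and $D_{N'}\le C\sqrt k\log^5k$. Hence

$$\ell_{N'}\ge D_{N'}^{-N'}\ge\big(C\sqrt k\log^5k\big)^{-k},$$

which implies (6.1). □

Theorems 3.3 and 6.1 identify $1/2$ as the largest value of

$$\liminf_{k\to\infty}\frac{\log(1/\|z^k-\bar z\|)}{k\log k}$$

that a method with bounded proximal parameters can guarantee for all maximal monotone mappings and almost all solvable right sides. The value is the same in every dimension. It does not improve when attention is restricted to well-conditioned strongly convex functions with Lipschitz gradients. The correct power of the logarithm between (1.6) and (6.1) remains undetermined.
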